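\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{A Spectral Gap Does Not Guarantee Generalization\\ in Uniformly Convex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case uniform deviation between the empirical and true risks of norm-bounded linear predictors when the $n$ observations come from a reversible Markov chain. The norm is only assumed to give a $\sigma$-strongly convex regularizer, which is the standard condition for $O(n^{-1/2})$ rates in statistical and online learning. For $\sigma=1$ the space is a Hilbert space, and a spectral gap is known to give this rate whatever the mixing time. We show that this fails for every $\sigma<1$. In the space that we construct, the worst-case deviation is of order $\min\{1,\sqrt{\tau/n}\}$ for mixing time $\tau$, even when the non-trivial eigenvalues of the chain are arbitrarily close to zero. Without a bound on $\tau$, no sample size suffices for uniform convergence, empirical risk minimization or dual averaging. The construction also embeds every sequence of $D$-regular graphs with girth tending to infinity coarsely into a uniformly convex Banach space. This gives a negative answer to the question whether every expander is a super-expander.
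\end{abstract}

\section{Introduction}

The analysis of linear prediction beyond the Euclidean norm rests on one geometric condition. If $\frac12\|\cdot\|^2$ is $\sigma$-strongly convex, then predictors of norm at most one, applied to features of dual norm at most one, have Rademacher complexity at most $1/\sqrt{\sigma n}$ \cite{KST08}, and mirror descent has regret at most $\sqrt{n/\sigma}$ \cite{KSST12}. Conversely, uniform convexity is essentially necessary for online learnability \cite{SST11}. For independent data and for adversarial data, such a space thus enjoys the guarantees of a Hilbert space up to the constant $\sigma$. This paper asks whether the same holds for dependent data.

Two kinds of guarantees are available when the data form a Markov chain. The first kind, based on blocking \cite{Yu94} or on martingales, holds in all of these spaces and divides the sample size by the mixing time \cite{DAJJ12,AD13}. The mixing time may grow with the size of the state space even when all correlations decay quickly, and much effort has gone into removing it from the leading term; see \cite{ZTPM24} and the references there. The second kind involves only the spectral gap. It goes back to the scalar inequality of \cite{Gil98}, which was extended to Euclidean vectors in \cite{Kar07}, to matrices in \cite{GLSS18}, and in a dimension-free form to $L_p$ spaces in \cite{NRR20}. Similarly, in a Hilbert space, summable strong mixing coefficients suffice for the rate $n^{-1/2}$ \cite{Deh83}. Each of these proofs uses more about the space than its convexity.

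The obstacle to a general result is a problem about expanders. Suppose that a map from an expander into a normed space changes little along edges and yet is spread out. Then its averages along a short random walk stay far from its mean. A Poincar\'e inequality rules out such maps for every expander when the target is $\ell_p$ \cite{Mat97}, a uniformly convex space with an unconditional basis \cite{Oza04}, or a complex interpolation space with a Hilbertian endpoint \cite{Pis10}. Lafforgue \cite{Laf08} and Mendel and Naor \cite{MN14} constructed particular expanders, called super-expanders, which satisfy the inequality in every uniformly convex space. Whether all expanders do so is a well-known question \cite{Pis10,MN14} which, to our knowledge, has remained open. The closest negative result that we know of is Kondo's embedding of expanders of large girth into CAT(0) spaces \cite{Kon12}, which are not normed spaces.

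Our main contribution is a negative answer to both questions, for every $\sigma<1$. The range is optimal, since $\sigma=1$ characterizes Hilbert spaces. We construct a separable space with a $\sigma$-strongly convex regularizer in which the worst-case deviation at mixing time $\tau$ lies between $\sqrt{\tau/(\tau+2n)}$ and $16\sqrt{\tau/(\sigma n)}$, however close the spectral gap is to one. Hence the guarantees of the first kind are optimal, and a spectral gap adds nothing to them.

The construction has two steps. On a tree, we define Hilbert seminorms under which neighbouring vertices are close and distant vertices are exactly orthogonal. These seminorms depend on a choice of direction, but only up to a factor close to one. This step adapts the analytic family of representations of Pytlik and Szwarc \cite{PS86}; the use of analyticity to reach a finite range is in the spirit of \cite{DCH85}. On a finite graph of large girth, the seminorms make sense only on sparse sets of vertices. We take their supremum, a device used in \cite{BFGM07} for equivalent norms on one space, and we add a small multiple of an $\ell_p$-norm with $p<2$. A vector has few large coordinates, and on those the tree provides the convexity. On the small coordinates, the $\ell_p$-norm is so strongly curved that it provides the convexity by itself.

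Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:upper} recalls the upper bound in terms of the mixing time. The norms are constructed in Section~\ref{sec:norms}. Section~\ref{sec:lower} derives the matching lower bound and the consequences for learning algorithms and for expanders. Section~\ref{sec:conclusions} concludes, and the Appendix treats a single strongly mixing process.

\section{Preliminaries}\label{sec:prelim}

Let $(\W,\|\cdot\|)$ be a real Banach space of weight vectors, with dual $(\W^*,\|\cdot\|_*)$. For $\sigma\in(0,1]$, we call the norm \emph{$\sigma$-convex} if
\begin{equation}\label{eq:convex}
\forall w,y\in\W,\qquad \frac{\|w+y\|^2+\|w-y\|^2}{2}\geqslant \|w\|^2+\sigma\|y\|^2 .
\end{equation}
This says that $\frac12\|\cdot\|^2$ is $\sigma$-strongly convex, and it implies uniform convexity. For $1<p\leqslant2$, the space $\ell_p$ is $(p-1)$-convex \cite{BCL94}. If $\sigma=1$, then applying \eqref{eq:convex} to the pair $(w+y,w-y)$ gives the reverse inequality, so $\W$ is a Hilbert space. An $\ell_2$-sum of $\sigma$-convex spaces is $\sigma$-convex.

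A \emph{source} consists of a stationary reversible Markov chain $(V_t)$ on a finite set, with transition matrix $Q$ and stationary law $\pi$, and a feature map $\phi$ from the states into the unit ball of $\W^*$. The observations are $X_t=\phi(V_t)$. We write $\lambda(Q)$ for the norm of $Q$ on the mean-zero functions in $L_2(\pi)$, so that $1-\lambda(Q)$ is the absolute spectral gap. The mixing time is the least $t\geqslant1$ such that every row of $Q^t$ is within $1/4$ of $\pi$ in total variation. If it is at most $\tau$, then every row of $Q^{k\tau}$ is within $2^{-k}$ of $\pi$ \cite[Section~4.5]{LP17}.

The quantity under study is the uniform deviation
$$
\Delta_n=\sup_{\|w\|\leqslant1}\left|\frac1n\sum_{t=1}^n\langle w,X_t\rangle-\E\langle w,X_1\rangle\right|
=\left\|\frac1n\sum_{t=1}^nX_t-\E X_1\right\|_* .
$$
Let $\mathcal{D}_{\W}(n,\lambda,\tau)$ be the supremum of $\E\Delta_n$ over all sources with $\lambda(Q)\leqslant\lambda$ and mixing time at most $\tau$. The value $\tau=\infty$ means that the mixing time is unrestricted. In a Hilbert space, the expected inner product of the centered observations at times $s$ and $t$ is at most $\lambda^{|s-t|}$, and therefore
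\begin{equation}\label{eq:hilbert}
\mathcal{D}_{\W}(n,\lambda,\infty)\leqslant\sqrt{\frac{1+\lambda}{(1-\lambda)n}} .
\end{equation}

Graphs are connected and $D$-regular with $D\geqslant3$. We write $d$ for the graph distance, $B(v,r)$ for the closed ball, and $e_v$ for the indicator function of a vertex $v$. For an integer $r\geqslant1$, at most $D^r$ vertices lie at distance less than $r$ from a given vertex. The girth is the length of a shortest cycle. By the theorem of Lubotzky, Phillips and Sarnak \cite{LPS88}, if $D-1$ is a prime congruent to $1$ modulo $4$, then there are finite $D$-regular graphs of arbitrarily large girth whose simple random walk has $\lambda(Q)\leqslant2\sqrt{D-1}/D$. We call them LPS graphs. Note that this bound tends to zero as $D$ grows.

\section{Uniform Convergence via the Mixing Time}\label{sec:upper}

The following bound is of a known type; compare \cite{DAJJ12,AD13}. We include its short proof because it is the benchmark for Section~\ref{sec:lower}.

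\begin{theorem}\label{theo:upper}
If $\W$ is $\sigma$-convex, then for all integers $n,\tau\geqslant1$ and all $\lambda$,
$$
\mathcal{D}_{\W}(n,\lambda,\tau)\leqslant16\sqrt{\frac{\tau}{\sigma n}} .
$$
\end{theorem}
\begin{proof}
The conjugate of a $\sigma$-strongly convex function is $\sigma^{-1}$-smooth \cite{KSST12}. Applied to $\frac12\|\cdot\|^2$, this shows that martingale differences $(d_i)$ in $\W^*$ satisfy $\E\|\sum_id_i\|_*^2\leqslant\sigma^{-1}\sum_i\E\|d_i\|_*^2$.

Let $R=Q^\tau$ and $f=\phi-\E X_1$. Since $\|R^kf(v)\|_*\leqslant2^{1-k}$, the function $F=\sum_{k\geqslant0}R^kf$ is bounded in norm by $4$ and satisfies $f=F-RF$. For a chain $U_1,\dots,U_s$ with transition matrix $R$,
$$
\sum_{i=1}^sf(U_i)=F(U_1)-RF(U_s)+\sum_{i=2}^s\bigl(F(U_i)-RF(U_{i-1})\bigr).
$$
The last sum is a martingale, so the expected norm is at most $8+8\sqrt{s/\sigma}\leqslant16\sqrt{s/\sigma}$. Split $\{1,\dots,n\}$ into residue classes modulo $\tau$, apply this bound to each class, and use the Cauchy--Schwarz inequality.
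\end{proof}

\section{Uniformly Convex Norms on Graphs of Large Girth}\label{sec:norms}

\subsection{Hilbert Seminorms on a Tree}

We first construct an operator which behaves like a real number slightly below one, although it is nilpotent.

\begin{lemma}\label{lemma:operator}
Fix $\eta,\epsilon\in(0,1)$. There exist an integer $L\geqslant1$, a finite-dimensional complex Hilbert space $\K$, an operator $Z$ on $\K$ with $Z^L=0$, and a vector $\xi\in\K$ such that
\begin{gather}
\left\|(I-\zeta Z)(I-\bar\zeta Z)^{-1}\right\|\leqslant1+\eta\qquad\text{for all }\zeta\in\mathbb{C}\text{ with }|\zeta|=1,\label{eq:flip}\\
\sum_{j\geqslant0}\|Z^j\xi\|^2=1,\qquad \|\xi\|^2+\sum_{j\geqslant0}\|Z^j(I-Z)\xi\|^2\leqslant\epsilon^2.\label{eq:slow}
\end{gather}
\end{lemma}
\begin{proof}
Choose $r\in(0,1)$ with $2-2r<\epsilon^2$, and let
$$
\Omega=\{z\in\mathbb{C}:\ |z|<r,\ 2|\mathrm{Im}\,z|<\eta(1-r)\}.
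$$
This is a convex open set containing $0$. Let $H$ be the Hilbert space of holomorphic functions on $\Omega$ that are square integrable for the area measure. For $f\in H$, summing geometric series gives
\begin{align*}
a(f)&:=\sum_{j\geqslant0}\|z^jf\|^2=\int_\Omega\frac{|f|^2}{1-|z|^2},\\
b(f)&:=\|f\|^2+\sum_{j\geqslant0}\|z^j(1-z)f\|^2=\int_\Omega(2-2\,\mathrm{Re}\,z)\frac{|f|^2}{1-|z|^2}.
\end{align*}
Take $f(z)=e^{sz}$. As $s\to+\infty$, the probability measure on $\Omega$ with density proportional to $|f|^2/(1-|z|^2)$ concentrates where $\mathrm{Re}\,z$ is close to its supremum $r$. Thus $b(f)/a(f)\to2-2r$, and we can fix $s$ with $b(f)<\epsilon^2a(f)$.

Let $H_L$ be the closed subspace of functions that vanish to order at least $L$ at $0$. Let $\K=H/H_L$, and let $Z$ be the operator induced by multiplication by $z$. Then $Z^L=0$. The subspaces $H_L$ decrease, and their intersection is $\{0\}$ because $\Omega$ is connected. Hence the quotient norm of each fixed function increases to its norm in $H$ as $L\to\infty$. By monotone convergence, the inequality $b(f)<\epsilon^2a(f)$ also holds for the series computed with the quotient norms once $L$ is large. Normalizing the class of $f$ gives a vector $\xi$ that satisfies \eqref{eq:slow}.

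Finally, multiplication by a bounded holomorphic function $\psi$ preserves $H_L$, and it induces on $\K$ an operator of norm at most $\sup_\Omega|\psi|$. For $z\in\Omega$ and $|\zeta|=1$ we have $|1-\bar\zeta z|\geqslant1-r$, so
$$
|1-\zeta z|=|1-\bar\zeta\bar z|\leqslant|1-\bar\zeta z|+2|\mathrm{Im}\,z|\leqslant(1+\eta)|1-\bar\zeta z|.
$$
The choice $\psi(z)=(1-\zeta z)/(1-\bar\zeta z)$ proves \eqref{eq:flip}.
\end{proof}

Let $\T$ be the infinite $D$-regular tree. An \emph{end} $\omega$ of $\T$ is a class of rays, two rays being equivalent if they share all but finitely many vertices. Each vertex $a$ starts a unique ray $a=a_0,a_1,\dots$ in $\omega$. For a real function $y$ on $\T$, define the $\K$-valued function
$$
(J_\omega y)(b)=\sum_{j=0}^{L-1}\ \sum_{a:\,a_j=b}y(a)\,Z^j\xi,\qquad b\in\T.
$$
Its value at $b$ depends only on the values of $y$ at distance less than $L$ from $b$. When $y$ has finite support, $\|J_\omega y\|$ denotes the norm in $\ell_2(\T;\K)$.

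The function $J_\omega e_a$ equals $Z^j\xi$ at $a_j$ and vanishes off the ray. Of two adjacent vertices, one is the successor of the other in the direction $\omega$. Therefore \eqref{eq:slow} gives
\begin{equation}\label{eq:tree}
\|J_\omega e_a\|=1,\qquad
\|J_\omega(e_a-e_b)\|\leqslant\epsilon\ \text{ if }d(a,b)=1,\qquad
J_\omega e_a\perp J_\omega e_b\ \text{ if }d(a,b)\geqslant2L.
\end{equation}
Each row of the Gram matrix of these vectors has at most $D^{2L}$ non-zero entries, all of modulus at most one. Hence
\begin{equation}\label{eq:bounded}
\|J_\omega y\|^2\leqslant D^{2L}\|y\|_2^2 .
\end{equation}
The next lemma shows that the choice of the end hardly matters.

\begin{lemma}\label{lemma:ends}
For any two ends $\omega,\omega'$ and any finitely supported $y$,
$$
\|J_{\omega'}y\|\leqslant(1+\eta)\|J_\omega y\|.
$$
\end{lemma}
\begin{proof}
Assume that $\omega\neq\omega'$, and let $(b_i)_{i\in\mathbb{Z}}$ be the line that tends to $\omega$ as $i\to+\infty$ and to $\omega'$ as $i\to-\infty$. The two rays from any vertex coincide until they reach this line, and they stay on it afterwards. Thus $J_\omega y$ and $J_{\omega'}y$ agree off the line.

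Let $\gamma_i=\sum_ay(a)Z^{d(a,b_i)}\xi$, where $a$ ranges over the vertices whose nearest point on the line is $b_i$. Then
$$
(J_\omega y)(b_i)=\sum_{k\geqslant0}Z^k\gamma_{i-k},\qquad (J_{\omega'}y)(b_i)=\sum_{k\geqslant0}Z^k\gamma_{i+k}.
$$
With $\hat\gamma(\zeta)=\sum_i\zeta^i\gamma_i$ for $|\zeta|=1$, the Fourier transforms of these two sequences are $(I-\zeta Z)^{-1}\hat\gamma(\zeta)$ and $(I-\bar\zeta Z)^{-1}\hat\gamma(\zeta)$. The operator in \eqref{eq:flip} maps the first to the second, and Parseval's identity gives the claim.
\end{proof}

\subsection{From the Tree to a Finite Graph}

Fix $\sigma,\epsilon\in(0,1)$ and $D\geqslant3$. Choose $\eta\in(0,1/2)$ with $(1-\eta)/(1+\eta)^3\geqslant\sigma$, and apply Lemma~\ref{lemma:operator}. Put $p=2-\eta$ and $M^2=D^{2L}+1$. Then choose, in this order, $\delta\in(0,1)$, $\beta\in(0,\delta)$ and an integer $m$ such that
\begin{equation}\label{eq:parameters}
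18M^2\delta^{\eta}\leqslant\eta^2\epsilon^2,\qquad
4M^2\beta^{\eta/2}\leqslant\epsilon^2\delta^2,\qquad
\frac{M^2}{\beta^4m}\leqslant\eta\epsilon^2 .
\end{equation}
The \emph{scales} are the numbers $\rho_j=100^jL$ for $1\leqslant j\leqslant m$. Finally, set
$$
g(\sigma,\epsilon,D)=\max\{10\rho_m,\ D^{4L}\epsilon^{-4}\}.
$$
All of these parameters are fixed before the graph is chosen.

Let $G$ be a finite $D$-regular graph with vertex set $V$ and girth at least $g(\sigma,\epsilon,D)$, and let $\pr:\T\to V$ be its universal covering map. For every scale $\rho$ and every $c\in\T$, the map $\pr$ sends $B(c,2\rho)$ isometrically onto $B(\pr c,2\rho)$. Indeed, two distinct non-backtracking walks of length at most $4\rho$ with the same endpoints would contain a cycle shorter than the girth.

A \emph{chart} at scale $\rho$ is a pair $(c,\omega)$ of a vertex and an end of $\T$. It defines the following positive semidefinite quadratic form on $\R^V$:
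$$
q_{c,\omega}(y)=\sum_{b\in B(c,\rho+L)}\bigl\|\bigl(J_\omega(y\circ\pr)\bigr)(b)\bigr\|^2+\epsilon^2\sum_{v\in B(\pr c,\rho)}y(v)^2 .
$$
We call $B(\pr c,\rho)$ the \emph{core} of the chart and $B(\pr c,\rho+2L)$ its \emph{domain}. The form depends only on the values of $y$ on the domain. If a finitely supported function $\tilde y$ on $\T$ agrees with $y\circ\pr$ on $B(c,\rho+2L)$, then
\begin{equation}\label{eq:chart}
q_{c,\omega}(y)\leqslant\|J_\omega\tilde y\|^2+\epsilon^2\sum_{v\in B(\pr c,\rho)}y(v)^2,
\end{equation}
with equality when $\tilde y$ is supported in $B(c,\rho)$.

An \emph{atlas} $\A$ at scale $\rho$ is a family of charts whose centers project to vertices at pairwise distance greater than $3\rho$. It need not cover $V$. Since $L\leqslant\rho/100$, the domains of its charts are at pairwise distance greater than $\rho/2$. Let
$$
q_{\A}=\sum_{(c,\omega)\in\A}q_{c,\omega},\qquad \Phi_\rho(y)=\max_{\A}q_{\A}(y).
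$$
The maximum is attained because only finitely many distinct forms occur. The function $\Phi_\rho^{1/2}$ is a seminorm. By \eqref{eq:bounded}, \eqref{eq:chart} and the disjointness of the domains,
\begin{equation}\label{eq:M}
q_{\A}(y)\leqslant\Phi_\rho(y)\leqslant M^2\|y\|_2^2 .
\end{equation}
We equip $\R^V$ with the norm
\begin{equation}\label{eq:norm}
\|y\|^2=\epsilon^2\|y\|_p^2+\frac1m\sum_{j=1}^m\Phi_{\rho_j}(y).
\end{equation}

A maximum of quadratic forms need not be strongly convex, because the form that is largest at $w$ may be flat in the direction $y$. The following lemma excludes this for directions supported on the large coordinates of $w$.

\begin{lemma}\label{lemma:atlas}
Let $\|w\|_p=1$, $S=\{v:|w(v)|>\beta\}$ and $S_1=\{v:|w(v)|>\delta\}$. Let $\rho$ be a scale such that no distance between two points of $S$ lies in $(\rho/10,10\rho]$, and let $\A$ be an atlas at this scale with $q_{\A}(w)=\Phi_\rho(w)$. Then, for every $y$ supported in $S_1$,
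$$
\Phi_\rho(y)\leqslant(1+\eta)^2q_{\A}(y).
$$
\end{lemma}
\begin{proof}
We proceed in three steps.

1) By assumption, $d(u,v)\leqslant\rho/10$ is an equivalence relation on $S$. Its classes, which we call clusters, have diameter at most $\rho/10$ and are at pairwise distance greater than $10\rho$. Consequently, in any atlas, each domain meets at most one cluster and each cluster meets at most one domain.

If the domain of $(c,\omega)$ meets a cluster $C$, then $C\subset B(\pr c,2\rho)$. The set $\tilde C=\pr^{-1}(C)\cap B(c,2\rho)$ is then mapped isometrically onto $C$, and we call it a lift of $C$. A lift equals $\pr^{-1}(C)\cap B(a,\rho/10)$ for each of its points $a$. Hence any two lifts of $C$ differ by a deck transformation, which is an automorphism of $\T$. For $y$ supported in $S$, let $y_{\tilde C}$ be equal to $y\circ\pr$ on $\tilde C$ and to zero elsewhere. Inequality \eqref{eq:chart} applies with $\tilde y=y_{\tilde C}$.

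2) We show that the cores of $\A$ cover $S_1$. Build an atlas $\A'$ with one chart for each cluster $C$, as follows. If $C$ meets the domain of some $(c,\omega)\in\A$, keep $\omega$ and move $c$ to a point of the corresponding lift $\tilde C$. Otherwise, take any chart whose center projects into $C$. The cores of $\A'$ cover $S$, and for functions supported in $S$ every chart of $\A'$ attains equality in \eqref{eq:chart}. Write $w_S$ for the restriction of $w$ to $S$, extended by zero. If some $v\in S_1$ lies in no core of $\A$, then a comparison cluster by cluster gives
$$
q_{\A'}(w_S)\geqslant q_{\A}(w_S)+\epsilon^2w(v)^2>q_{\A}(w_S)+\epsilon^2\delta^2 .
$$
On the other hand, $\|w_S\|_2\leqslant\|w\|_2\leqslant1$ and $\|w-w_S\|_2^2\leqslant\beta^{2-p}=\beta^\eta$. By \eqref{eq:M} and \eqref{eq:parameters}, replacing $w_S$ by $w$ changes each of the two forms by at most $2M^2\beta^{\eta/2}\leqslant\epsilon^2\delta^2/2$. Thus $q_{\A'}(w)>q_{\A}(w)$, which contradicts the choice of $\A$.

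3) Let $y$ be supported in $S_1$, and let $C$ be a cluster on which $y$ is not identically zero. By step 2), the set $C\cap S_1$ lies in the core of the unique chart $(c,\omega)\in\A$ whose domain meets $C$. This chart contributes exactly
$$
\|J_\omega y_{\tilde C}\|^2+\epsilon^2\sum_{v\in C}y(v)^2
$$
to $q_{\A}(y)$. In any other atlas, at most one domain meets $C$. By \eqref{eq:chart}, the corresponding chart contributes at most the same expression with another lift and another end. A deck transformation identifies the two lifts, and Lemma~\ref{lemma:ends} then bounds this contribution by $(1+\eta)^2$ times the displayed one. Summing over the clusters ends the proof.
\end{proof}

We can now prove the geometric result on which the rest of the paper depends.

\begin{theorem}\label{theo:norm}
Let $G$ be a finite $D$-regular graph of girth at least $g(\sigma,\epsilon,D)$. Then the norm \eqref{eq:norm} is $\sigma$-convex, and there is a map $\phi$ from $V$ into the dual unit ball such that:
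\begin{itemize}
\item[(a)] $\|e_u-e_v\|\leqslant3\epsilon\,d(u,v)$ for all $u,v\in V$;
\item[(b)] $\|y\|\leqslant\|y\|_2+2\epsilon\|y\|_1$ if the points in the support of $y$ are at pairwise distance at least $2L$;
\item[(c)] $\langle e_v,\phi(v)\rangle=1$, and $\langle e_u,\phi(v)\rangle=0$ if $d(u,v)\geqslant2L$;
\item[(d)] $\bigl\||V|^{-1}\sum_{v\in V}\phi(v)\bigr\|_*\leqslant\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
1) We claim that for all $w,y\in\R^V$,
\begin{equation}\label{eq:second}
\Lambda:=\liminf_{t\to0}\frac{\|w+ty\|^2+\|w-ty\|^2-2\|w\|^2}{2t^2}\geqslant\sigma\|y\|^2 .
\end{equation}
This is clear for $w=0$. Otherwise we may assume by homogeneity that $\|w\|_p=1$. Put
$$
h=\sum_{v:\,y(v)\neq0}|w(v)|^{p-2}y(v)^2\in[0,\infty].
$$
The inequality $s^{2/p}\geqslant1+\frac2p(s-1)$ for $s\geqslant0$ gives
$$
\frac{\|w+ty\|_p^2+\|w-ty\|_p^2-2}{2t^2}\geqslant\sum_v\frac{|w(v)+ty(v)|^p+|w(v)-ty(v)|^p-2|w(v)|^p}{p\,t^2},
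$$
and the right-hand side tends to $(p-1)h=(1-\eta)h$ as $t\to0$. For each $j$, let $q_j$ be the form of an atlas that attains $\Phi_{\rho_j}(w)$. Since $q_j\leqslant\Phi_{\rho_j}$ and $q_j$ is quadratic,
$$
\Phi_{\rho_j}(w+ty)+\Phi_{\rho_j}(w-ty)-2\Phi_{\rho_j}(w)\geqslant2t^2q_j(y).
$$
With $\bar q=\frac1m\sum_jq_j(y)$, we obtain
\begin{equation}\label{eq:curvature}
\Lambda\geqslant(1-\eta)(\epsilon^2h+\bar q).
\end{equation}

2) We now bound $\|y\|^2$ by the same two quantities. We may assume that $h<\infty$. Let $S$ and $S_1$ be as in Lemma~\ref{lemma:atlas}, and write $y=y'+y''$ with $y'$ supported in $S_1$ and $y''$ supported outside $S_1$. H\"older's inequality, applied to $|y|^p=(|w|^{p-2}y^2)^{p/2}(|w|^p)^{1-p/2}$, and the definition of $S_1$ give
\begin{equation}\label{eq:h}
\|y\|_2^2\leqslant\|y\|_p^2\leqslant h,\qquad\|y''\|_2^2\leqslant\delta^\eta h .
\end{equation}
We have $|S|\leqslant\beta^{-2}$, and the intervals $(\rho_j/10,10\rho_j]$ are disjoint. Hence at most $\beta^{-4}$ scales violate the assumption of Lemma~\ref{lemma:atlas}. By \eqref{eq:M}, \eqref{eq:h} and \eqref{eq:parameters}, these scales contribute at most $\eta\epsilon^2h$ to $\|y\|^2$. At every other scale, Lemma~\ref{lemma:atlas}, the triangle inequality and \eqref{eq:M} give
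$$
\Phi_{\rho_j}(y)^{1/2}\leqslant(1+\eta)q_j(y')^{1/2}+M\|y''\|_2\leqslant(1+\eta)q_j(y)^{1/2}+3M\|y''\|_2 .
$$
We square this using $(a+b)^2\leqslant(1+\eta)a^2+2b^2/\eta$. Together with \eqref{eq:h} and \eqref{eq:parameters}, this yields
$$
\Phi_{\rho_j}(y)\leqslant(1+\eta)^3q_j(y)+\frac{18M^2\delta^\eta}{\eta}\,h\leqslant(1+\eta)^3q_j(y)+\eta\epsilon^2h .
$$
Substituting in \eqref{eq:norm}, we get
$$
\|y\|^2\leqslant(1+2\eta)\epsilon^2h+(1+\eta)^3\bar q\leqslant(1+\eta)^3(\epsilon^2h+\bar q).
$$
In view of \eqref{eq:curvature} and the choice of $\eta$, this proves \eqref{eq:second}.

3) Fix $w$, $y\neq0$ and $\sigma'<\sigma$, and let $F(s)=\|w+sy\|^2-\sigma's^2\|y\|^2$. By \eqref{eq:second}, for each $s$ we have $F(s+t)+F(s-t)>2F(s)$ for all small $t\neq0$. Thus the difference between $F$ and an affine function has no local maximum, and the continuous function $F$ lies below its chords. In particular $F(1)+F(-1)\geqslant2F(0)$. Letting $\sigma'\to\sigma$ gives \eqref{eq:convex}.

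4) Let $u$ and $v$ be adjacent. In any atlas, at most one domain meets $\{u,v\}$. By \eqref{eq:tree} and \eqref{eq:chart}, we have $\Phi_\rho(e_u-e_v)\leqslant3\epsilon^2$. Since $\|e_u-e_v\|_p^2\leqslant4$, it follows that $\|e_u-e_v\|^2\leqslant7\epsilon^2$, which implies (a). For $y$ as in (b), the orthogonality in \eqref{eq:tree} gives $\Phi_\rho(y)\leqslant(1+\epsilon^2)\|y\|_2^2$. Hence $\|y\|^2\leqslant\|y\|_2^2+2\epsilon^2\|y\|_1^2$, which implies (b).

For each $v\in V$, choose $c\in\pr^{-1}(v)$ and an end $\omega$, and define
$$
\langle y,\phi(v)\rangle=\mathrm{Re}\sum_{b\in B(c,L)}\bigl\langle\bigl(J_\omega(y\circ\pr)\bigr)(b),\,(J_\omega e_c)(b)\bigr\rangle_{\K}.
$$
By the Cauchy--Schwarz inequality, $\langle y,\phi(v)\rangle^2\leqslant q_{c,\omega}(y)\leqslant\Phi_\rho(y)$ at every scale, so $\|\phi(v)\|_*\leqslant1$. A vertex $u$ has exactly one preimage at distance less than $2L$ from $c$ if $d(u,v)<2L$, and none otherwise. So \eqref{eq:tree} gives (c), as well as $|\langle e_u,\phi(v)\rangle|\leqslant1$ for all $u$. Therefore
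$$
\frac1{|V|}\sum_v|\langle y,\phi(v)\rangle|\leqslant\frac{D^{2L}\|y\|_1}{|V|}\leqslant\frac{D^{2L}\|y\|_2}{\sqrt{|V|}}\leqslant\frac{D^{2L}\|y\|}{\epsilon\sqrt{|V|}} .
$$
Since $|V|$ is at least the girth, we have $|V|\geqslant D^{4L}\epsilon^{-4}$, and (d) follows.
\end{proof}

\section{Lower Bounds and Their Consequences}\label{sec:lower}

Fix $\sigma\in(0,1)$. Call a pair $(k,G)$ \emph{admissible} if $k\geqslant1$ is an integer and, for some $D$, the finite graph $G$ is $D$-regular with girth at least $g(\sigma,2^{-k},D)$. Up to isomorphism there are countably many such pairs. Let $\W_\sigma$ be the $\ell_2$-sum of one copy of $\R$ and of the spaces given by Theorem~\ref{theo:norm} for all admissible pairs, with $\epsilon=2^{-k}$. This is a separable $\sigma$-convex Banach space. A functional on one summand is extended by zero to the others.

By (a) and (c), in each summand,
\begin{equation}\label{eq:near}
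\langle e_u,\phi(v)\rangle\geqslant1-3\epsilon\,d(u,v).
\end{equation}
By (b), $\|e_u\|\leqslant1+2\epsilon$. Testing against $e_{v_1}$ therefore shows that, for every walk $v_1,\dots,v_n$ in $G$ and every probability vector $(a_t)$,
\begin{equation}\label{eq:walk}
\Bigl\|\sum_{t=1}^na_t\phi(v_t)\Bigr\|_*\geqslant\frac{1-3\epsilon n}{1+2\epsilon}.
\end{equation}

\subsection{Uniform Deviation}

Our main result should be compared with the Hilbertian bound \eqref{eq:hilbert}.

\begin{theorem}\label{theo:main}
Fix $\sigma\in(0,1)$. For all $\lambda\in(0,1)$ and all integers $n,\tau\geqslant1$,
$$
\sqrt{\frac{\tau}{\tau+2n}}\leqslant\mathcal{D}_{\W_\sigma}(n,\lambda,\tau)\leqslant\min\left\{2,\ 16\sqrt{\frac{\tau}{\sigma n}}\right\}.
$$
In particular, $\mathcal{D}_{\W_\sigma}(n,\lambda,\infty)\geqslant1$ for every $n$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{theo:upper} and from $\Delta_n\leqslant2$. For the lower bound, fix a degree $D$ for which the LPS graphs satisfy $2\sqrt{D-1}/D\leqslant\lambda$. Take $\epsilon=2^{-k}<1/(3n)$ and an LPS graph $G$ such that $(k,G)$ is admissible. Let $\phi$ be the map from Theorem~\ref{theo:norm}.

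The chain starts at a uniform vertex. At each step, with probability $\theta=\min\{1,2/\tau\}$ it restarts at a fresh uniform vertex, and otherwise it moves to a uniform neighbour. This chain is stationary and reversible, and $\lambda(Q)\leqslant(1-\theta)\lambda$. Its mixing time is at most $\tau$, because $(1-\theta)^\tau\leqslant e^{-2}<1/4$.

The restarts cut the first $n$ observations into $K$ runs, where $\E K\leqslant1+2n/\tau$. Let $\ell=(\ell_1,\dots,\ell_K)$ be the lengths of the runs and let $u_1,\dots,u_K$ be their first vertices. Given $\ell$, these vertices are independent and uniform. With conditional probability at least $1-n^2D^{2L+n}/|V|$, they are at pairwise distance at least $2L+n$. On this event, let $w=\sum_i\ell_ie_{u_i}$. By \eqref{eq:near}, (c) and (b),
$$
\sum_{t=1}^n\langle w,X_t\rangle\geqslant(1-3\epsilon n)\|\ell\|_2^2,\qquad
\|w\|\leqslant\|\ell\|_2+2\epsilon n\leqslant(1+2\epsilon n)\|\ell\|_2 .
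$$
Since $\|\ell\|_2\geqslant n/\sqrt K$, property (d) gives
$$
\Delta_n\geqslant\frac{1-3\epsilon n}{1+2\epsilon n}\cdot\frac1{\sqrt K}-\epsilon .
$$
By Jensen's inequality, $\E K^{-1/2}\geqslant(1+2n/\tau)^{-1/2}$. To conclude, take expectations, let $|V|\to\infty$ with $k$ fixed, and then let $k\to\infty$.
\end{proof}

\subsection{Learning Algorithms}

The failure of uniform convergence also affects the usual algorithms. Consider minimizing the linear risk $\mathcal{R}(w)=-\E\langle w,X_1\rangle$ over the unit ball. Let $\mathcal{H}_n$ be the convex hull of $0$ and of all maximizers over the unit ball of $\sum_{t\leqslant n}a_t\langle w,X_t\rangle$, as $(a_t)$ ranges over the probability vectors. This set contains the empirical risk minimizer. Adding a multiple of $\|w\|^2$ to a linear objective only rescales its minimizer. So $\mathcal{H}_n$ also contains the regularized empirical risk minimizers, the iterates of dual averaging (lazy mirror descent) with regularizer $\frac12\|\cdot\|^2$ and any positive step sizes, and all averages of these iterates.

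\begin{corollary}\label{cor:algorithms}
For every $n\geqslant1$ and $\lambda\in(0,1)$, there is a source for $\W_\sigma$ with $\lambda(Q)\leqslant\lambda$ such that, with probability one,
$$
\forall w\in\mathcal{H}_n,\qquad\mathcal{R}(w)\geqslant\min_{\|w'\|\leqslant1}\mathcal{R}(w')+\frac15 .
$$
\end{corollary}
\begin{proof}
Let $(V_t)$ be the simple random walk on an admissible LPS graph as above, and let $X_t=(1,\phi(V_t))/\sqrt2$, where the first coordinate belongs to the summand $\R$. The vector $(1,0)$ has risk $-1/\sqrt2$. For a probability vector $(a_t)$, let $s=\|\sum_ta_t\phi(V_t)\|_*$. By the equality case of the Cauchy--Schwarz inequality, the corresponding maximizer has first coordinate $(1+s^2)^{-1/2}$. By (d), its risk is at least $-\bigl((1+s^2)^{-1/2}+\epsilon\bigr)/\sqrt2$. By \eqref{eq:walk}, this bound tends to $-1/2$ as $\epsilon\to0$, uniformly over the trajectory and over $(a_t)$. Since $\mathcal{R}$ is linear and $1/\sqrt2-1/2>1/5$, it suffices to take $k$ large.
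\end{proof}

\begin{remark}
Margin bounds for classification fail on the same source. Use the labelled examples $(Y_tX_t,Y_t)$, where the $Y_t$ are independent fair signs; this does not change $\lambda(Q)$. For $k$ large, the normalization of the vector $(-1,2e_{V_1})$ classifies all $n$ examples with margin at least $0.3<1/\sqrt{10}$, by \eqref{eq:near} and (b). By (c), its probability of error is at least $1-D^{2L}/|V|\geqslant1-\epsilon$.
\end{remark}

\subsection{Super-expanders}

A sequence of finite $D$-regular graphs $G_i=(V_i,E_i)$ with $|V_i|\to\infty$ is a \emph{super-expander} \cite{MN14} if, for every uniformly convex Banach space $\W$, there is a constant $\Gamma$ such that for all $i$ and all $f:V_i\to\W$,
\begin{equation}\label{eq:poincare}
\frac1{|V_i|^2}\sum_{u,v\in V_i}\|f(u)-f(v)\|^2\leqslant\frac{\Gamma}{|E_i|}\sum_{\{u,v\}\in E_i}\|f(u)-f(v)\|^2 .
\end{equation}
Requiring this only for $\W=\R$ gives the usual definition of an expander.

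\begin{corollary}\label{cor:expanders}
Let $(G_i)$ be finite $D$-regular graphs with girth tending to infinity. Then \eqref{eq:poincare} fails in $\W_\sigma$ for every $\Gamma$. Moreover, there are maps $f_i:V_i\to\W_\sigma$ and a function $\psi$ with $\psi(t)\to\infty$ as $t\to\infty$ such that
$$
\forall i,\ \forall u,v\in V_i,\qquad\psi(d(u,v))\leqslant\|f_i(u)-f_i(v)\|\leqslant2\,d(u,v).
$$
In particular, the LPS graphs form an expander which is not a super-expander.
\end{corollary}
\begin{proof}
For each $k$, the pair $(k,G_i)$ is admissible for all but finitely many $i$. Let $L_k$ be the corresponding value of $L$. In this summand, (c) gives $\|e_u-e_v\|\geqslant1$ whenever $d(u,v)\geqslant2L_k$. For $f(v)=e_v$, the left-hand side of \eqref{eq:poincare} is thus at least $1-D^{2L_k}/|V_i|\geqslant1/2$. By (a), the right-hand side is at most $9\Gamma4^{-k}$. Taking $k$ large proves the first claim.

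Let $f_i(v)$ have component $e_v$ in each admissible summand $(k,G_i)$, and zero in all other summands. There are finitely many admissible $k$ for each $i$. By (a), $f_i$ is Lipschitz with constant $3(\sum_{k\geqslant1}4^{-k})^{1/2}\leqslant2$. Given an integer $K$, all but finitely many $G_i$ are admissible for every $k\leqslant K$. Suppose that $d(u,v)$ exceeds both $2\max_{k\leqslant K}L_k$ and the diameters of the finitely many exceptional graphs. Then $\|f_i(u)-f_i(v)\|\geqslant\sqrt K$, which gives the function $\psi$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We asked whether a strongly convex regularizer, which gives linear predictors their Euclidean guarantees for independent and for adversarial data, also does so for Markov chains with a spectral gap. The answer is positive for $\sigma=1$ and negative for every $\sigma<1$. In the latter case the worst-case uniform deviation is of order $\min\{1,\sqrt{\tau/n}\}$, so the mixing time cannot be replaced by the relaxation time. The same space shows that no sequence of regular graphs with girth tending to infinity is a super-expander.

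Two questions remain. First, our lower bounds concern uniform convergence and the algorithms of Corollary~\ref{cor:algorithms}. We do not know whether some other estimator can learn in every $\sigma$-convex space under a spectral gap alone. Second, our construction needs a very large girth, and we have not determined how fast the deviation can grow with the dimension or with the number of states.

\appendix

\section{A single strongly mixing process}

In Theorem~\ref{theo:main} the source depends on $n$. We show here that one fixed process already rules out any given rate. The strong mixing coefficient $\alpha(j)$ of a stationary process is the supremum of $|\mathbb{P}(A\cap B)-\mathbb{P}(A)\mathbb{P}(B)|$ over all $t$, all events $A$ determined by the process up to time $t$, and all events $B$ determined by the process from time $t+j$ on. For bounded observations in a Hilbert space, $\sum_j\alpha(j)<\infty$ implies $\E\Delta_n=O(n^{-1/2})$ \cite{Deh83}.

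\begin{theorem}
Fix $\sigma,\lambda\in(0,1)$ and a positive sequence $r_n\to0$. There is a stationary process $(X_t)$ in the unit ball of $\W_\sigma^*$ such that $\alpha(j)\leqslant\lambda^j/4$ for all $j\geqslant1$ and, with probability one, $\Delta_n\geqslant r_n$ for all large $n$.
\end{theorem}
\begin{proof}
Choose $n_1<n_2<\dots$ such that $r_n\leqslant2^{-i-1}$ for all $n\geqslant n_i$. For each $i$, choose a different summand of $\W_\sigma$, built on an LPS graph with $2\sqrt{D-1}/D\leqslant\lambda$, whose parameter $\epsilon$ satisfies
$$
\frac{1-3\epsilon n_{i+1}}{1+2\epsilon}-\epsilon\geqslant\frac12 .
$$
Let $\phi_i$ be its feature map, and let $(V_t^i)_t$, $i\geqslant1$, be independent stationary simple random walks on these graphs. Put $X_t=\sum_{i\geqslant1}2^{-i}\phi_i(V_t^i)$. For $n_i\leqslant n<n_{i+1}$, restricting to the $i$-th summand and using \eqref{eq:walk} and (d) gives $\Delta_n\geqslant2^{-i-1}\geqslant r_n$.

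The process $U_t=(V_t^i)_{i\geqslant1}$ is a stationary Markov chain. Finite products of eigenfunctions of the factors form an orthonormal eigenbasis for its transition operator. This operator therefore has norm at most $\lambda$ on mean-zero functions. For $A$ and $B$ as above, the Markov property gives
$$
|\mathbb{P}(A\cap B)-\mathbb{P}(A)\mathbb{P}(B)|=\bigl|\mathrm{Cov}\bigl(\mathbb{P}(A\mid U_t),\mathbb{P}(B\mid U_{t+j})\bigr)\bigr|\leqslant\frac{\lambda^j}{4},
$$
since both conditional probabilities have variance at most $1/4$.
\end{proof}

\end{document}
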